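# Centred kernel density estimation on Riemannian manifolds: exact representation and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density estimator on a compact connected Riemannian manifold without boundary, of dimension $d$, is called centred if it is the average of $n$ probability densities, the $i$-th of which has the $i$-th observation as an intrinsic mean. These kernels may depend on the whole sample. When the underlying density is continuous and strictly positive, it is shown to be itself, with high probability, exactly such an average. The smallest bandwidth for which this holds is, in probability, of order $\max\{n^{-1/4},(\log n/n)^{1/d}\}$, including in the critical dimension four. Consequently, on uniformly compact classes of such densities, centred estimators match the $L^2$ risk of any estimator up to a superpolynomially small term. On a sufficiently large Hölder ball of order $s$, where densities may vanish, their minimax squared $L^2$ risk is of order $n^{-2s/(2s+d)}+n^{-4/d}$.

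**Index Terms** — Kernel density estimation, Riemannian manifolds, intrinsic mean, minimax rates, optimal matching.

## 1 Introduction

A kernel estimator spreads the mass $1/n$ of each observation around that observation. Pelletier (2005) carried this idea over to compact Riemannian manifolds. His kernels are probability densities, each observation is the intrinsic mean of its kernel, and the squared $L^2$ risk is $O(n^{-4/(d+4)})$ for twice differentiable densities. He also noted that kernels with vanishing moments give the rate $n^{-2s/(2s+d)}$ of Hendriks (1990) for smoothness $s$. For $s>2$, however, such kernels take negative values, and the first two properties are lost.

This paper determines what can be achieved when both properties are kept. Later work on manifolds reaches higher-order rates with signed kernels (Cleanthous et al., 2020; Berenfeld and Hoffmann, 2021; Chen and Li, 2026). Projection on the set of densities (Gajek, 1986) and transformation of the data (Ruppert and Cline, 1994) give nonnegative estimators, but do not preserve centring. In Euclidean space, the square root law of Abramson (1982) and its refinement by Jones et al. (1994) preserve both. Giné and Sang (2010) prove optimal rates for estimators of this type when $s=4$, and when $s=6$ on the line, on regions where the density is bounded below. The difficulties caused by low densities are described in Terrell and Scott (1992). To our knowledge, the class of all centred estimators has not been studied.

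Our main result is that a continuous positive density is, with high probability, *equal* to an average of centred kernels. These may be taken within any prescribed relative error of Pelletier's kernels with Abramson's bandwidths. The smallest possible bandwidth has order $n^{-1/4}$ for $d\le3$ and $(\log n/n)^{1/d}$ for $d\ge4$. Without the centring constraint this is the minimax matching problem, whose critical dimension is two (Ajtai et al., 1984; Leighton and Shor, 1989; Shor and Yukich, 1991). Here the critical dimension is four, where chaining scale by scale loses a power of $\log n$. We remove this loss with a nonlinear construction, which borrows from Uchiyama (1982) the idea of making each increment nearly orthogonal to the sum of the previous ones. It also gives the exact order of the uniform empirical process indexed by convex Lipschitz functions on $[0,1]^4$.

It follows that centring costs nothing asymptotically on compact classes of continuous positive densities. When densities may vanish, we show that centred estimators attain the usual rate on large Hölder balls if and only if $(d-4)s\le 2d$. Definitions are given in Section 2, the representation theorem in Section 3, and the rates in Section 4. We refer to Chavel (1993) for geometry, and to Giné and Nickl (2016) for empirical processes and classical minimax theory.

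## 2 Definition and first properties

Let $(M,g)$ be a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge1$, with distance $d_g$ and volume measure $v_g$. Integrals and $L^p$ norms on $M$ refer to $v_g$. We write $B(p,r)$ for closed balls, $\log_p$ for the inverse of $\exp_p$ off the cut locus, and $\|\phi\|_{2,p}=\sum_{j\le2}\|\nabla^j\phi\|_p$. Fix $r_0>0$ such that all balls of radius at most $4r_0$ are strongly convex and $\nabla^2d_g^2(p,\cdot)\ge g$ on $B(p,4r_0)$.

Let $X_1,\dots,X_n$, $n\geq 2$, be i.i.d. with law $P$ and density $f$, and let $P_n$ be their empirical measure. Let $K:\mathbb R_+\to\mathbb R_+$ be continuous and vanish on $[1,\infty)$, with $K(0)>0$ and $\int_{\mathbb R^d}K(|x|)dx=1$. Pelletier's kernel is
$$K_{p,r}(q)=\frac1{r^d\,\theta_p(q)}K\Big(\frac{d_g(p,q)}r\Big),\qquad r\le r_0,$$
where $\theta_p$ is the volume density function. It is the density of $\exp_p(r\xi)$ when $\xi\in T_pM$ has density $K(|\cdot|)$.

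A probability density $k$ is *centred at* $p$ if $p$ minimizes $p'\mapsto\int d_g^2(p',q)k(q)dv_g(q)$. A *centred average* is a function
$$\frac1n\sum_{i=1}^nk_i,\qquad k_i\text{ a probability density centred at }X_i .$$
A *centred estimator* is an estimator whose value is always a centred average.

**Remark 2.1** In $\mathbb R^d$, centred averages are the densities that dominate $P_n$ in the convex order (Strassen, 1965). Their mean is the sample mean, so almost surely $f$ is not one of them. Theorem 3.1 below is thus false in Euclidean space.

The following criterion is standard (Karcher, 1977).

**Proposition 2.2** *If $k$ is centred at $p$, then*
$$\int\log_p(q)\,k(q)\,dv_g(q)=0. \tag{1}$$
*Conversely, a density supported in $B(p,r_0)$ that satisfies (1) has $p$ as its unique intrinsic mean.*

Proof: The functions $d_g^2(\cdot,q)$ are uniformly Lipschitz, with gradient $-2\log_pq$ at $p$ for almost every $q$. This gives (1). For the converse, the energy is at most $r_0^2$ at $p$ and exceeds $r_0^2$ outside $B(p,2r_0)$. Inside this ball it is strictly convex, with a critical point at $p$. □

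We call $\ell$ *affine at* $p$ if $\ell=a+\langle b,\log_p(\cdot)\rangle$ with $a\in\mathbb R$ and $b\in T_pM$. The letters $c,C$ denote positive constants that may change from line to line. We shall use Talagrand's inequality in the following form. If $Z=\sup_u|(P_n-P)u|$ over a separable class with $Pu^2\le\sigma^2$ and $|u|\le b$, then
$$\mathbb P\big(Z\ge2\mathbb EZ+C\sigma\sqrt{x/n}+Cbx/n\big)\le e^{-x},\qquad x>0. \tag{2}$$

## 3 Exact representation

Set
$$\rho_n=\max\big\{n^{-1/4},(\log n/n)^{1/d}\big\}.$$

**Theorem 3.1** *Let $\mathcal F$ be a compact subset of $C(M)$ consisting of strictly positive densities, let $f\in\mathcal F$, and let $0<\eta<1$.*

*(i) There are constants $c,C$, depending only on $M,K,\mathcal F,\eta$, such that for $C\rho_n\le r\le c$ the following holds with probability at least $1-C\exp(-cnr^{\max(d,4)})$. For all bandwidths $r_1,\dots,r_n>0$ with*
$$|r_i^2f(X_i)/r^2-1|\le c, \tag{3}$$
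*there are densities $k_i$, centred at $X_i$, such that almost everywhere*
$$f=\frac1n\sum_{i=1}^nk_i\qquad\text{and}\qquad|k_i-K_{X_i,r_i}|\le\eta K_{X_i,r_i}.$$

*(ii) For every $\alpha>0$ there is $c'>0$ such that, for large $n$, the probability that $f$ is a centred average of densities supported in the balls $B(X_i,c'\rho_n)$ is at most $\alpha$.*

The proof is by duality and uses two lemmas. The first says that a function which is nearly affine around each observation is nearly constant. This is where the absence of a boundary matters.

**Lemma 3.2** *There are $\delta_0,C$, depending only on $M$, with the following property. Let $\delta\le\delta_0$, and suppose that every ball of radius $\delta$ contains at least $\gamma n\delta^d$ of the points $p_1,\dots,p_n$, where $\gamma>0$. Let $\psi\in L^1(M)$, and let $\ell_i$ be affine at $p_i$. Then there are a constant $a$ and a smooth $\phi$ such that*
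$$\|\psi-a-\phi\|_1+\delta^2\|\phi\|_{2,1}\le\frac C{\gamma n\delta^d}\sum_{i=1}^n\int_{B(p_i,8\delta)}|\psi-\ell_i|.$$

Proof: Take a maximal $\delta$-separated set $\{z_\alpha\}$ and a partition of unity $\chi_\alpha$ subordinate to the balls $B_\alpha=B(z_\alpha,2\delta)$, with $|\nabla^j\chi_\alpha|\le C\delta^{-j}$ for $j\le2$. These balls have bounded overlap. Among the $p_i$ in $B(z_\alpha,\delta)$, choose one that minimizes $\int_{B(p_i,8\delta)}|\psi-\ell_i|$. Call this minimum $e_\alpha$, the affine function $\ell_\alpha$, and its slope $b_\alpha$. Then $e=\sum e_\alpha$ is bounded by the right-hand side of the lemma.

Let $u=\sum\chi_\alpha\ell_\alpha$ and $S=\delta^d\sum|b_\alpha|$. Clearly $\|\psi-u\|_1\le e$. The Christoffel symbols vanish at the origin of normal coordinates. Hence $|\nabla^2\ell_\alpha|\le C\delta|b_\alpha|$ and $|\nabla\ell_\alpha|\ge|b_\alpha|/2$ on the corresponding ball of radius $8\delta$. If $B_\beta$ meets $B_\alpha$, then $\|\ell_\beta-\ell_\alpha\|_{L^1(B_\alpha)}\le e_\alpha+e_\beta$.

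Apply to these differences the interpolation inequality $\|\nabla w\|\le C\delta^{-1}\|w\|+C\delta\|\nabla^2w\|$ in $L^1(B_\alpha)$. Since $u-\ell_\alpha=\sum_\beta\chi_\beta(\ell_\beta-\ell_\alpha)$, we obtain
$$\sum_\alpha\|\nabla^j(u-\ell_\alpha)\|_{L^1(B_\alpha)}\le C\delta^{-j}(e+\delta^3S),\qquad j=1,2.$$
Therefore
$$\|\nabla^2u\|_1\le C\delta^{-2}e+C\delta S,\qquad S\le C\|\nabla u\|_1+C\delta^{-1}e+C\delta^2S.$$
A distribution on $M$ with zero Hessian is harmonic, hence constant. By the Rellich theorem, $\|u-a\|_{2,1}\le C\|\nabla^2u\|_1$, where $a$ is the mean of $u$. For small $\delta$ the terms in $S$ can thus be absorbed, and $\phi=u-a$ satisfies $\|\phi\|_{2,1}\le C\delta^{-2}e$. □

For a function $u$ on $\mathbb R^d$, write $u_t=t^{-d}u(\cdot/t)$. Fix a smooth radial $\kappa$ supported in the unit ball $\mathbb B$, with $\int\kappa=1$ and $\int|x|^2\kappa=0$. Fix finitely many charts of $M$ onto $\mathbb B$, smooth up to the boundary, and a partition of unity supported in the half balls. For $t\le1/4$, define $S_t\phi$ by splitting $\phi$ with this partition, convolving each piece with $\kappa_t$ in its chart, and summing. The usual convolution estimates give, for small $t$,
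$$\|\phi-S_t\phi\|_1\le Ct^2\|\phi\|_{2,1},\qquad\int\sup_{B(p,t)}|\nabla^jS_t\phi|\,dv_g(p)\le Ct^{2-j}\|\phi\|_{2,1}\quad(j=2,3). \tag{4}$$

**Lemma 3.3** *Let $f$ be bounded and $\rho_n\le t\le1/4$. Then*
$$Z_t=\sup\{|(P_n-P)S_t\phi|:\|\phi\|_{2,1}\le1\}$$
*satisfies $\mathbb EZ_t\le C\rho_n^2$, where $C$ depends only on $M$ and on a bound for $f$.*

Proof: We work in one chart. Let $\nu$ be the image in $\mathbb B$ of the restriction of $P_n-P$. We must bound $\int\phi\,(\kappa_t*\nu)\,dx$ for $\phi$ supported in $\mathbb B$ with $\|\phi\|_{2,1}\le1$.

The Fourier transform of $\kappa-\kappa_2$ is an entire function of $|\xi|^2$ with a zero of order at least two. By the Paley–Wiener theorem, $\kappa-\kappa_2=\Delta^2\beta$ with $\beta$ smooth and compactly supported. Let $t_j=2^{J-j}t$, with $J$ such that $1/2<t_0\le1$. For $1\le j\le J$ put
$$\zeta_j=\sqrt n\,t_j^4\,\beta_{t_j}*\nu,\qquad z_j=\Delta\zeta_j=\sqrt n\,t_j^2(\Delta\beta)_{t_j}*\nu .$$
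Then $\sqrt n(\kappa_t-\kappa_{t_0})*\nu=\Delta\sum_jz_j$. We use the classical uniform bound for a smooth compactly supported kernel $u$,
$$\mathbb E\|u_s*\nu\|_\infty\le C\sqrt{\frac{\log(2/s)}{ns^d}},\qquad(\log n/n)^{1/d}\le s\le1. \tag{5}$$
It shows that $\kappa_{t_0}*\nu$ contributes $O(n^{-1/2})$. After two integrations by parts, it therefore suffices to find a smooth field $U$ of symmetric matrices with
$$\nabla^2:U=\Delta\sum_jz_j,\qquad\mathbb E\sup_{\mathbb B}|U|\le C\sqrt n\,\rho_n^2, \tag{6}$$
where $\nabla^2:U=\sum_{a,b}\partial_a\partial_bU_{ab}$.

If $d\ne4$, take $U=(\sum z_j)I$. By (5), its expected supremum is at most $C\sum_jt_j^{2-d/2}\sqrt{\log(2/t_j)}$. This is bounded if $d\le3$, and is at most $C\rho_n^{2-d/2}\sqrt{\log n}\le C\sqrt n\rho_n^2$ if $d\ge5$.

Let now $d=4$. We need the bound $C\sqrt{\log n}$ in (6), while there are $J=O(\log n)$ scales.

*Step 1: the corrections.* For a symmetric matrix field $T$, let $\mathcal DT=\Delta T-(\nabla^2:T)I$. Then $\nabla^2:\mathcal DT=0$, so such fields may be added to $U$ freely.

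Denote the Frobenius product by a colon. For a symmetric matrix $A\ne0$ and $\omega\in S^3$, set
$$\bar A=A/|A|,\qquad E=\bar A-(\omega^T\bar A\omega)\,\omega\omega^T .$$
Take a smooth $\chi\geq0$ supported in $[1/2,2]$ with $\sum_{l\ge0}\chi(2^ls)=1$ on $(0,1]$. Take a smooth $\sigma(A)$ equal to $0$ for $|A|\le1/2$ and to $1$ for $|A|\ge1$. For $l\ge0$ define
$$u_l(A,\omega)=\sigma(A)\,\mathrm{tr}\bar A\;\chi(2^l|E|),\qquad w_l(A,\omega)=-u_l\,E/|E|^2 .$$
These functions are smooth in $A$, even in $\omega$, and homogeneous of degree zero in $A$ for $|A|\ge1$. Since $\omega^TE\omega=0$ and $\bar A:E=|E|^2$,
$$\omega^Tw_l\,\omega=0,\qquad\bar A:w_l=-u_l,\qquad\sum_lu_l=\sigma(A)\,\mathrm{tr}\bar A\quad\text{for a.e. }\omega. \tag{7}$$

If $|E|\le2^{1-l}$, then $\omega\omega^T$ is within $C2^{-l}$ of $\pm\bar A$. This confines $\omega$ to a subset of $S^3$ of measure $C2^{-3l}$. Hence, uniformly in $A$ and for $a\le4$,
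$$\|\partial_A^au_l\|_{L^2(S^3)}\le C2^{(a-3/2)l},\qquad\|\partial_A^aw_l\|_{L^2(S^3)}\le C2^{(a-1/2)l}. \tag{8}$$
Regard $u_l,w_l$ as Fourier multipliers, with $\omega=\xi/|\xi|$, and put
$$T_{jl}(A,y)=w_l(A,D)\zeta_j(y),\qquad Y_{jl}(A,y)=u_l(A,D)z_j(y).$$
For constant $A$, (7) gives $\mathcal DT_{jl}(A,\cdot)=w_l(A,D)z_j$.

*Step 2: a square function.* Let $G_{jl}(x)$ be the least number $G$ such that, for all $A$, all $|y-x|\le2t_j$ and all $a+b\le3$,
$$|\partial_A^a\partial_y^bT_{jl}|\le2^{(a-1/2)l}\,t_j^{2-b}\,G,\qquad|Y_{jl}|+|\partial_AY_{jl}|\le2^{-l/2}G, \tag{9}$$
and, when $l=0$, also $|z_j|+t_j|\nabla z_j|\le G$ at $y$. We claim that
$$\Gamma_l=\sup_{x\in\mathbb B}\Big(\sum_jG_{jl}(x)^2\Big)^{1/2}\quad\text{satisfies}\quad\mathbb E\Gamma_l\le C2^{l/4}\sqrt{\log n}. \tag{10}$$

By homogeneity, the parameter $\pi=(A,(y-x)/t_j)$ may be restricted to a fixed cube of $\mathbb R^{14}$. After normalization, each of the finitely many scalar quantities defining $G_{jl}$ has the form
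$$W_j(\pi,x)=\sqrt n\,(h_{j,\pi}*\nu)(x),\qquad\widehat h_{j,\pi}(\xi)=t_j^2\,m(\pi,t_j\xi).$$
By (8) and the decay of $\widehat\beta$,
$$|m|+2^{-l}|\partial_\pi m|\le q(\pi,\xi/|\xi|)(1+|\xi|)^{-6},\qquad\|q(\pi,\cdot)\|_{L^2(S^3)}\le C.$$
Plancherel's formula and Fourier inversion, in polar coordinates, give
$$|\langle h_{i,\pi},h_{j,\pi'}\rangle_{L^2}|\le C4^{-|i-j|},\qquad\|h_{j,\pi}\|_\infty\le Ct_j^{-2}. \tag{11}$$
The same bounds hold for $2^{-l}\partial_\pi h_{j,\pi}$. Note that $\sum_jt_j^{-2}\le C\sqrt{n/\log n}$.

By Rosenthal's inequality, $W_j$ and $2^{-l}\partial_\pi W_j$ have bounded moments of order $56$. Morrey's inequality on cubes of side $2^{-l}$ gives
$$\sup_\pi|W_j|^{56}\le C2^{14l}\int\big(|W_j|^{56}+|2^{-l}\partial_\pi W_j|^{56}\big)d\pi .$$
Thus $N(x)=(\sum_j\sup_\pi W_j(\pi,x)^2)^{1/2}$ has mean at most $C2^{l/4}\sqrt J$.

Now $N(x)$ is the supremum of $\sqrt n\,|\nu(u)|$ over the functions $u=\sum_jc_jh_{j,\pi_j}(x-\cdot)$ with $\sum c_j^2\le1$. By (11), these have bounded $L^2$ norm and are bounded by $C\sqrt{n/\log n}$. So (2) yields
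$$\mathbb P\Big(N(x)\ge C2^{l/4}\sqrt{\log n}+C\sqrt s+Cs/\sqrt{\log n}\Big)\le e^{-s}.$$
The function $N$ is $Cn^2$-Lipschitz. A union bound over a grid of mesh $n^{-2}$ proves (10). Consequently
$$\Gamma=\sum_l(l+1)2^{-l/2}\Gamma_l\quad\text{satisfies}\quad\mathbb E\Gamma\le C\sqrt{\log n}.$$

*Step 3: the recursion.* The rest of the argument is deterministic, and we may assume $0<\Gamma<\infty$. Let $R=2C_1\Gamma$, with $C_1$ specified below. Put $U_i=A_i=0$ for $i\le0$. For $1\le j\le J$ define
$$V_j=z_jI+\sum_{l\ge0}\mathcal D\big[y\mapsto T_{jl}(A_{j-l-1}(y),y)\big],\qquad U_j=U_{j-1}+V_j,\qquad A_j=R^{-1}\kappa_{t_j}*U_j .$$
The sum is finite because $T_{jl}(0,\cdot)=0$. The field $U=U_J$ solves the equation in (6).

Fix $x\in\mathbb B$. Set
$$v_j=\sup_{B(x,2t_j)}\big(|V_j|+t_j|\nabla V_j|\big),\qquad a_i=R^{-1}\sum_{m\le i}2^{m-i}v_m,$$
both being zero for nonpositive indices. Then $|\nabla U_i|\le Ra_i/t_i$ on $B(x,2t_i)$. Hence
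$$|\nabla^bA_i|\le Ca_it_i^{-b}\ \text{ on }B(x,t_i)\quad(1\le b\le3),\qquad|A_i(x)-U_i(x)/R|\le Ca_i. \tag{12}$$

Let $i=j-l-1\ge1$, so that $t_i=2^{l+1}t_j$. Expand a derivative of order $b\le3$ of $T_{jl}(A_i(y),y)$ by the chain rule. By (9) and (12), a term with $k$ derivatives in $A$ is bounded on $B(x,2t_j)$ by
$$C2^{-l/2}G_{jl}(x)\,a_i^k\,t_j^{2-b}. \tag{13}$$
Indeed, each factor $2^l$ in (9) is compensated by a factor $t_j/t_i$.

So if $a_i\le1$ for all $i<j$, then $v_j\le C_1\sum_l2^{-l/2}G_{jl}(x)$, with a constant $C_1$ that does not depend on $R$. This is at most $R/2$, whence $a_j\le1$. By induction the bound on $v_j$ holds for all $j$. The inequalities of Minkowski and Young then give
$$\|(v_j)\|_{\ell^2}\le R/2,\qquad\|(a_j)\|_{\ell^2}\le1. \tag{14}$$

*Step 4: near orthogonality.* Let $H(A)=H_0(|A|)$, where $H_0$ is smooth, vanishes on $[0,1]$, and equals the identity on $[2,\infty)$. Then $\nabla H(A)=\vartheta(A)\bar A$, and both $\vartheta$ and $\nabla H$ are bounded and Lipschitz.

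Evaluate everything at $x$. Write $A=U_{j-1}/R$ and $A'=A_i$, with $i=j-l-1$. By (12),
$$a_i+|A-A'|\le C\delta_{jl},\qquad\delta_{jl}:=a_i+R^{-1}\sum_{i<m<j}v_m .$$
By (14), $(\sum_j\delta_{jl}^2)^{1/2}\le l+1$. Let $\approx$ denote equality up to $C2^{-l/2}G_{jl}\delta_{jl}$. Using (13), (9) and (7),
$$\nabla H(A):\mathcal D[T_{jl}(A_i(\cdot),\cdot)]\approx\nabla H(A'):w_l(A',D)z_j=-\vartheta(A')Y_{jl}(A')\approx-\vartheta(A)Y_{jl}(A).$$
By (7) and dominated convergence, $\sum_l\vartheta(A)Y_{jl}(A)=\nabla H(A):z_jI$. The leading terms of $\nabla H(A):V_j$ therefore cancel, and the Cauchy–Schwarz inequality gives
$$\sum_j|\nabla H(U_{j-1}/R):V_j|\le C\sum_l2^{-l/2}\sum_jG_{jl}\delta_{jl}\le C\Gamma .$$
By Taylor's formula and (14),
$$H(U_J/R)\le C\Gamma/R+CR^{-2}\sum_jv_j^2\le C.$$
Thus $|U_J(x)|\le C\Gamma$ for every $x\in\mathbb B$, which proves (6). □

Proof of Theorem 3.1:

(i) We choose first a large $\tau$, and then small $\epsilon$ and $c$. Put $t=\tau r$. Partition $M$ into cells $Q$ of diameter at most $\epsilon r$ and volume of order $(\epsilon r)^d$. Consider the event
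$$|P_n(Q)/P(Q)-1|\le\epsilon\ \text{ for every cell},\qquad Z_t\le\epsilon r^2. \tag{15}$$

Suppose that $r/\rho_n$ exceeds a large constant. By Chernoff's bound, the first condition fails with probability at most $Ce^{-cnr^d}$. For $\|\phi\|_{2,1}\le1$, the inequalities of Sobolev and Young give $\|S_t\phi\|_2^2\le Ct^{-(d-4)_+}$ and $\|S_t\phi\|_\infty\le Ct^{-(d-2)_+}$. By Lemma 3.3 and (2), the second condition fails with probability at most $\exp(-cnr^{\max(d,4)})$.

Assume (15) and (3). From now on $C$ does not depend on $\tau,\epsilon,c$, and $o(1)$ denotes a quantity that tends to zero with $\epsilon$ and $c$, uniformly over $\mathcal F$. Write $K_i=K_{X_i,r_i}$ and $f^0=n^{-1}\sum K_i$.

Only observations within $Cr$ of a point $q$ contribute to $f^0(q)$. For them, equicontinuity gives $r_i=(1+o(1))r(q)$, where $r(q)=r/\sqrt{f(q)}$. Hence $K_i(q)=K_{q,r(q)}(X_i)+o(1)r^{-d}$. By (15), $f^0(q)$ is, up to $o(1)$, a Riemann sum for $\int K_{q,r(q)}f$. Thus
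$$\|f^0-f\|_\infty=o(1). \tag{16}$$

Let $\psi\in L^1(M)$, let $\ell_i$ be affine at $X_i$, and set
$$\Omega=\frac1n\sum_i\int|\psi-\ell_i|K_i .$$
Since $K(0)>0$, there is a fixed multiple $\delta$ of $r$ such that $K_i\ge\delta^{-d}/C$ on $B(X_i,8\delta)$. By (15), Lemma 3.2 applies with $\gamma\ge1/C$. It gives $a$ and $\phi$ with $\|\psi-a-\phi\|_1+r^2\|\phi\|_{2,1}\le C\Omega$. Let $u=S_t\phi$ and $D_j(p)=\sup_{B(p,t)}|\nabla^ju|$. By (4),
$$\|\psi-a-u\|_1\le C\tau^2\Omega,\qquad r^2\int D_2\le C\Omega,\qquad r^3\int D_3\le C\Omega/\tau. \tag{17}$$

Let $Q_i$ be the cell of $X_i$, and take $\tau$ so large that $r_i+\epsilon r\le t$. Taylor's formula along geodesics gives
$$\int uK_i=u(X_i)+\mu r_i^2\Delta u(X_i)+O\big(r^3\inf_{Q_i}D_3\big),$$
where $\mu$ depends only on $K$ and $d$. We average the three terms over $i$.

- The first term averages to $\int uf+O(\epsilon\Omega)$, by the bound on $Z_t$.
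- In each cell, $n^{-1}\sum_{X_i\in Q}r_i^2=(1+o(1))r^2v_g(Q)$, and $\Delta u$ oscillates by at most $C\epsilon r\inf_QD_3$. So the second term averages to $\mu r^2\int\Delta u+o(1)\Omega$, and $\int\Delta u=0$.
- The remainder averages to $O(\Omega/\tau)$, by (15) and (17).

Together with (16), (17) and $\int(f-f^0)=0$, this yields
$$\Big|\int\psi\,(f-f^0)\Big|\le\big(C/\tau+\tau^2o(1)\big)\Omega\le\eta\,\Omega \tag{18}$$
for a suitable choice of $\tau,\epsilon,c$.

Now $\Omega$ is the norm of $(\psi-\ell_i)_i$ in the $\ell^1$ sum of the spaces $L^1(n^{-1}K_i\,dv_g)$. By (18), the map $(\psi-\ell_i)_i\mapsto\int\psi(f-f^0)$ is a well-defined functional of norm at most $\eta$ on a subspace. By the Hahn–Banach theorem, there are functions $m_i$ with $|m_i|\le\eta$ such that, for all $\psi$ and $\ell_i$,
$$\int\psi\,(f-f^0)=\frac1n\sum_i\int(\psi-\ell_i)\,m_iK_i .$$
Put $k_i=(1+m_i)K_i$. Taking $\psi=0$ shows that $k_i$ has mass one and satisfies (1) at $X_i$, so it is centred. Taking all $\ell_i=0$ shows that $f=n^{-1}\sum k_i$.

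(ii) Suppose that $f$ has such a representation with radius $r=c'\rho_n$.

Let $d\le3$, and fix a smooth nonconstant $\phi$. By (1) and Taylor's formula, $|(P_n-P)\phi|\le Cr^2=Cc'^2n^{-1/2}$ for large $n$. By the central limit theorem, this has probability less than $\alpha$ if $c'$ is small.

Let $d\ge4$. For small $c'$ there are at least $cn/\log n$ disjoint balls of radius $2r$, each of probability at most $(\log n)/(2n)$. The expected number of empty ones tends to infinity, and the events of being empty are negatively correlated. By Chebyshev's inequality, some ball is empty with probability tending to one. Then $f$ vanishes on the concentric ball of radius $r$, which is impossible. □

The kernels may also be given disjoint supports.

**Corollary 3.4** *Let $f$ be continuous and strictly positive, and let $\alpha>0$. There is $C$ such that, for large $n$ and with probability at least $1-\alpha$, $M$ splits up to a null set into measurable cells $M_i\subset B(X_i,C\rho_n)$ with $P(M_i)=1/n$, such that $X_i$ is the intrinsic mean of $P(\cdot\mid M_i)$.*

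Proof: The functions $k_i/(nf)$ form a measurable partition of unity. By Dvoretzky et al. (1951), it can be replaced by a partition into sets without changing its integrals against finitely many given finite atomless signed measures. Use $P$, its restrictions to the complements of the balls $B(X_i,r_i)$, and the components of $\log_{X_i}\,dP$. □

Lemma 3.3 also settles a critical case in the theory of empirical processes. The entropy bound for the class below is $n^{-1/2}\log n$, and this is the rate obtained in dimension four for empirical transport costs by Chizat et al. (2020) and Manole and Niles-Weed (2024).

**Corollary 3.5** *Let $P$ have a bounded density on $[0,1]^4$, and let $Z$ be the supremum of $|(P_n-P)\phi|$ over convex $1$-Lipschitz functions $\phi$. Then $\mathbb EZ\le C\sqrt{\log n/n}$. If $P$ is uniform, this order is exact.*

Proof: Let $t=\rho_n$. We may take $\phi$ smooth, convex and $1$-Lipschitz on $\mathbb R^4$, with $\phi(0)=0$. Since $|\nabla^2\phi|\le\Delta\phi$, the divergence theorem bounds its $W^{2,1}$ norm on bounded sets. After a cutoff, the proof of Lemma 3.3 gives $\mathbb E\sup_\phi|(P_n-P)(\kappa_t*\phi)|\le Ct^2$.

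Let $w\ge0$ be $\phi$ minus its tangent at $x$. Then $\partial_rw\ge w/(2t)$ on the sphere $\partial B(x,2t)$. By subharmonicity, $\sup_{B(x,t)}w$ is at most a constant times the mean of $w$ on this sphere. Hence
$$|\phi-\kappa_t*\phi|(x)\le Ct^{-2}\int_{B(x,2t)}\Delta\phi .$$
By Fubini's theorem, $(P_n+P)|\phi-\kappa_t*\phi|\le Ct^{-2}\sup_y(P_n+P)(B(y,2t))$. By (5), this has mean $O(t^2)$, which proves the upper bound.

For the lower bound we adapt the truncation argument of Ambrosio et al. (2019). View the cube as a torus. Let $u=\Delta^{-2}\kappa_t*(P_n-P)$ have mean zero. Parseval's formula gives $\varsigma^2:=\mathbb E\|\Delta u\|_2^2\asymp\log n/n$. The inequalities of Calderón–Zygmund and Rosenthal give $\mathbb E\|u\|_{2,4}^4\le C\varsigma^4$.

By real interpolation of Sobolev spaces (DeVore and Scherer, 1979), for each $\lambda>0$ we can write $u=u'+u''$ with $\|u'\|_{2,\infty}\le C\lambda\|u\|_{2,4}$ and $\|u''\|_{2,2}\le C\lambda^{-1}\|u\|_{2,4}$. On the cube, $\kappa_t*u'$ is a difference of two convex functions with Lipschitz constants $C\|u'\|_{2,\infty}$. Therefore
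$$\|\Delta u\|_2^2=(P_n-P)(\kappa_t*u')+\int\Delta u\,\Delta u''\le C\lambda\|u\|_{2,4}Z+C\lambda^{-1}\|u\|_{2,4}^2 .$$
Taking expectations with $\lambda$ large gives $\mathbb EZ^2\ge c\varsigma^2$. Finally $\mathrm{Var}\,Z\le C/n$ by the Efron–Stein inequality. □

## 4 Rates of convergence

We first consider positive densities. Bandwidths of the order used by Pelletier then suffice for every degree of smoothness.

**Theorem 4.1** *Let $\mathcal F$ and $\eta$ be as in Theorem 3.1, and let $n$ be large. For every estimator $\tilde f$ with values in $L^2(M)$ there is a centred estimator $\hat f=n^{-1}\sum k_i$, with $|k_i-K_{X_i,r_i}|\le\eta K_{X_i,r_i}$ and $r_i\asymp n^{-1/(d+4)}$, such that for all $f\in\mathcal F$*
$$\mathbb E_f\|\hat f-f\|_2^2\le\mathbb E_f\|\tilde f-f\|_2^2+C\exp\big(-cn^{\min(d,4)/(d+4)}\big).$$

Thus polynomial rates, adaptation to unknown smoothness and exact asymptotic constants, whenever they are attainable on subsets of $\mathcal F$, are attainable by centred estimators.

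Proof: Let $r=n^{-1/(d+4)}$. Let $h$ be the histogram on a fixed, sufficiently fine partition, truncated to the range of values taken by members of $\mathcal F$. By Hoeffding's inequality, the bandwidths $r_i=r/\sqrt{h(X_i)}$ satisfy (3) with probability at least $1-Ce^{-cn}$.

The centred averages with $|k_i-K_{X_i,r_i}|\le\eta K_{X_i,r_i}$ form a nonempty set determined by the data. By Proposition 2.2 it is convex and weakly compact in $L^2$. Let $\hat f$ be the projection of $\tilde f$ on this set. Whenever the set contains $f$, we have $\|\hat f-f\|_2\le\|\tilde f-f\|_2$. Otherwise $\|\hat f-f\|_2\le Cr^{-d}$. Theorem 3.1 completes the proof. □

We now allow the density to vanish. Let $\Sigma(s,L)$ be the set of densities whose Hölder norm of order $s>0$, in a fixed finite atlas, is at most $L$.

**Theorem 4.2** *For every $s>0$ and every $L\ge L_0(M,s)$, as $n\to\infty$,*
$$\inf_{\hat f\text{ centred}}\ \sup_{f\in\Sigma(s,L)}\mathbb E_f\|\hat f-f\|_2^2\asymp n^{-2s/(2s+d)}+n^{-4/d}.$$
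*In particular, centred estimators attain the unconstrained minimax rate if and only if $(d-4)s\le2d$.*

The proof rests on two bounds for the distance from $f$ to the centred averages. Neither requires smoothness. Let $\mathcal C_n$ be the set of centred averages with $k_i\in L^2$ supported in $B(X_i,r_0)$. It is convex. It is also closed in $L^2$, by weak compactness, since each $k_i$ is at most $n$ times the average. Let $\varepsilon_n$ equal $n^{-1/2}$ if $d\le3$, $n^{-1/2}\log(n+1)$ if $d=4$, and $n^{-2/d}$ if $d\ge5$.

**Lemma 4.3** *For every bounded density $f$, $\ \mathbb E\,\mathrm{dist}_{L^2}(f,\mathcal C_n)^2\le C\|f\|_\infty\varepsilon_n^2$, where $C$ depends only on $M$.*

Proof: First let $p_1,\dots,p_m$ be points of $B(o,r_0/4)$, and let $h\in L^2$ be a density supported in this ball. Let $\mathcal C$ be the set of averages of $L^2$ densities supported in $B=B(o,r_0/2)$ and centred at the $p_i$. Let $Z$ be the supremum of $|m^{-1}\sum\phi(p_i)-\int\phi h|$ over the functions on $B$ that are convex and $1$-Lipschitz in normal coordinates at $o$. We claim that
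$$\mathrm{dist}_{L^2}(h,\mathcal C)\le C\|h\|_2\,Z. \tag{19}$$

For $\|\psi\|_{L^2(B)}\le1$ and $x\in T_{p_i}M$, let $F_i(x)$ be the infimum of $\int\psi k$ over the $L^2$ densities $k$ on $B$ with $\int k\log_{p_i}=x$. The function $F_i$ is convex. By separation, the distance in (19) is the supremum over $\psi$ of
$$\frac1m\sum_iF_i(0)-\int\psi h. \tag{20}$$
Images under $\exp_{p_i}$ of uniform laws on balls of radius $r_0/8$ show that $F_i(x)\le C$ for $|x|\le r_0/8$. Any density $k$ on $B$ has $|\int k\log_{p_i}|\le r_0$. Convexity therefore gives $F_i(0)\le\frac19\int\psi k+C$ for every $L^2$ density $k$ on $B$.

Suppose that (20) is positive. Then $F_i(0)\ge-\|h\|_2$ for some $i$. Since $\|h\|_2\ge c$, it follows that $\psi\ge-C\|h\|_2$ almost everywhere on $B$. All the $F_i$ inherit this lower bound. So each has a subgradient $b_i$ at $0$, and $|F_i(0)|+|b_i|\le C\|h\|_2$.

Let $\ell_i=F_i(0)+\langle b_i,\log_{p_i}(\cdot)\rangle$. The subgradient inequality says that $\int\ell_ik\le\int\psi k$ for every $k$, so $\ell_i\le\psi$ almost everywhere. The function $\phi=\max_i\ell_i$ thus satisfies $\phi\le\psi$ and $\phi(p_i)\ge F_i(0)$. Hence (20) is at most $m^{-1}\sum\phi(p_i)-\int\phi h$. In normal coordinates $y$, the function $\phi+C\|h\|_2|y|^2$ is convex, so $\phi$ is a difference of two convex $C\|h\|_2$-Lipschitz functions. This proves (19).

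Modulo constants, the class defining $Z$ has uniform $\epsilon$-entropy at most $C\epsilon^{-d/2}$ (Bronshtein, 1976). If the $p_i$ are i.i.d. with density $h$, Dudley's bound and the Efron–Stein inequality give $\mathbb EZ^2\le C\varepsilon_m^2$.

Now fix a finite partition of $M$ into sets $Q$, each contained in a ball of radius $r_0/4$. If $P(Q)>0$, let $h_Q=f1_Q/P(Q)$, so that $\|h_Q\|_2^2\le\|f\|_\infty/P(Q)$. Let $n_Q$ be the number of observations in $Q$. Applying (19) in each set gives
$$\mathrm{dist}_{L^2}(f,\mathcal C_n)\le\sum_Q\|h_Q\|_2\Big(C\frac{n_Q}nZ_Q+\Big|\frac{n_Q}n-P(Q)\Big|\Big).$$
The sequence $m\varepsilon_m^2$ is nondecreasing. Conditioning on $n_Q$ therefore shows that the bracket has second moment at most $CP(Q)\varepsilon_n^2$. □

**Lemma 4.4** *Let $d\ge5$, and let $f$ be bounded and supported in a ball $B(o,r_0)$. Then $\mathbb E\inf_h\|h-f\|_1\ge cn^{-2/d}$ for large $n$, where $h$ ranges over all centred averages, whatever the supports of their kernels.*

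Proof: Take the partition of unity of Lemma 3.2 at scale $\delta=c_1n^{-1/d}$. Let $\psi$ be the sum of those $\chi_\alpha$ whose support contains an observation. Then $\psi(X_i)=1$ for all $i$ and $|\nabla^2\psi|\le C\delta^{-2}$. For small $c_1$, we also have $P\psi\le Cn\delta^d\|f\|_\infty\le1/2$.

For small $c$, the function $\phi=d_g^2(o,\cdot)+c\delta^2\psi$ is geodesically convex on $B(o,2r_0)$, with bounded gradient. Redefine it to be a large constant outside this ball. Then, for almost every $q\in M$,
$$\phi(q)\ge\phi(X_i)+\langle\nabla\phi(X_i),\log_{X_i}q\rangle .$$
By (1), every centred average satisfies $\int\phi h\ge P_n\phi$. Hence
$$C\|h-f\|_1\ge(P_n-P)\phi\ge c\delta^2/2-|(P_n-P)d_g^2(o,\cdot)|.$$
The last term has mean $O(n^{-1/2})=o(n^{-2/d})$. □

Proof of Theorem 4.2: For large $L$, the unconstrained minimax risk over $\Sigma(s,L)$ has order $n^{-2s/(2s+d)}$, by the classical Euclidean result applied in charts. Let $\tilde f$ attain this order, and let $\hat f$ be its projection on $\mathcal C_n$. Projections are nonexpansive, so
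$$\|\hat f-f\|_2\le\|\tilde f-f\|_2+\mathrm{dist}_{L^2}(f,\mathcal C_n).$$
The upper bound follows from Lemma 4.3, since $\varepsilon_n^2=o(n^{-2s/(2s+d)})$ when $d\le4$.

For the lower bound, the term $n^{-4/d}$ matters only when $d\ge5$. Choose $L_0$ so that $\Sigma(s,L_0)$ contains a density supported in a ball of radius $r_0$, and apply Lemma 4.4. □

## 5 Concluding Remarks

The limit $n^{-4/(d+4)}$ of Pelletier's estimator is not imposed by the positivity or the centring of its kernels. For continuous positive densities, it disappears once the bandwidths follow the square root law and the kernels are adjusted jointly by an arbitrarily small relative amount. The obstruction that remains when densities may vanish comes from convex functions on their support. It slows the Hölder rates only in dimension five or more, and by Lemma 4.4 it applies even to kernels chosen with knowledge of $f$.

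In the critical dimension, the bandwidth in Theorem 3.1 has the order of the covering radius of the sample. Planar minimax matching, in contrast, exceeds the covering radius by a factor $(\log n)^{1/4}$ (Leighton and Shor, 1989). In our proof the difference appears in (8): the directions in which an increment is hard to correct fill caps of measure $2^{-3l}$, so the corrections are summable.

Some questions remain open. The multipliers $1+m_i$ are only shown to be measurable, and we have not studied the cost of computing the projections. We do not claim that the logarithm in Lemma 4.3 is necessary for $d=4$. Finally, we have not determined the exact cost of centring for a density whose support is neither the whole manifold nor contained in a small ball.
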